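# Sharp convergence rates towards an exact control with total variation cost for a linear mechanical system

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact control can be obtained by penalizing the final state and letting the marginal cost $\varepsilon$ of the control tend to zero. Destuynder and Liberge studied this limit for a controllable linear system with constant coefficients and $N$ degrees of freedom. Their cost is $\frac\alpha2\|v\|_2^2+\frac\beta2\|\dot v\|_2^2+\gamma\,TV(v)$ with $\beta,\gamma>0$, and their convergence theorem has no rate. We prove that the error is exactly of order $\varepsilon$ whenever the exact control is nonzero. We also justify the term of order one of the expansion. For a scalar control the remainder is $O(\varepsilon^{1+1/(4N+2)})$ in $H^1$, and this exponent is optimal for every $N$. When $\alpha>0$ we remove the assumption $\beta>0$. If no constant control is exact, the error is of order $\varepsilon$ in the total variation norm, uniformly in $\beta\in[0,1]$. For $\beta=0$ it is $O(\varepsilon^{1/3})$ uniformly over all bounded data, and the exponent $1/3$ is optimal. Three explicit models show the limits of these estimates.

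**Keywords:** exact control, total variation, Tykhonov regularization, asymptotic expansion.

## 1. Introduction

A controllable mechanical system has many exact controls, and a cost is needed to choose one. In order to spare the actuators, Ph. Destuynder and E. Liberge [1] included the total variation in this cost, together with the squared $L^2$ norms of the control (weight $\alpha\ge0$) and of its derivative (weight $\beta>0$). Their main result is that the optimal control $u^\varepsilon$ converges in $H^1_0$ to the cheapest exact control $u^0$, which is found from a finite-dimensional equation $\Lambda(\Phi)=L$. They are guided by an expansion $u^\varepsilon=u^0+\varepsilon u^1+\dots$, whose validity they leave open.

For the same systems, with $N$ degrees of freedom and $p$ controls, we improve this result in three ways.

1. **The exact order** (Theorem 3.5). If $\beta>0$ and $u^0\neq0$, the error is of exact order $\varepsilon$. If $\alpha>0$ and no constant control is exact, this holds in the total variation *norm*, uniformly in $\beta\in[0,1]$.
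2. **The expansion** (Theorems 3.7, 3.8 and 5.1). Under the same assumptions the term $u^1$ exists. For $\beta>0$ the remainder has an explicit exponent, which is optimal for every $N$ when $p=1$. A term $\varepsilon^2u^2$ need not exist.
3. **All data, with $\beta=0<\alpha$** (Theorems 3.9 and 6.1). One has $TV(u^\varepsilon-u^0)\le C\varepsilon^{1/3}$ uniformly over bounded data, for all $N$ and $p$. The exponent is attained by a system with $N=2$ and $p=1$.

Nothing is assumed on the number or the transversality of the switching times.

The closest general result is that of M. Burger and S. Osher [4]. Here it gives the order $\sqrt\varepsilon$, in $H^1$ if $\beta>0$ and only in $L^2$ if $\beta=0$. For quadratic costs the optimality system is linear; see R. Glowinski and J.-L. Lions [10], and S.-S. Kwon [12] for recent work. C. Y. Kaya [11] solved explicitly the exact control problem with $\beta=0$ for the double integrator, with free end values of the control. The case $\alpha=\beta=0$, which we do not treat, is of the type studied by V. Duval and G. Peyré [7] under a nondegeneracy condition. Differentiability for variational inequalities goes back to F. Mignot [13]; see also [5, 6]. That theory starts from a Lipschitz estimate on the solution, which here has to be proved first.

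There are two main difficulties. First, $\Lambda$ vanishes near the origin, so the coerciveness stated in [1] is false (Remark 1). We recover it away from this region by observing the adjoint state only where the control moves. Secondly, when $\beta\to0$ the energy no longer bounds the total variation of a difference. We apply the $L^1$ argument of H. Brezis and W. Strauss [2] to the squared modulus of a stress variable. A squared modulus is used in a similar way for hysteresis operators [3].

Section 2 describes the model and Section 3 contains the analysis. The next three sections treat one example each. An elementary lemma is proved in the Appendix.

## 2. The dynamical model

The state $X(t)\in\mathbb R^N$ and the control $v(t)\in\mathbb R^p$, $p\le N$, satisfy on $[0,T]$
$$\mathcal M\ddot X+\mathcal C\dot X+\mathcal KX=\mathcal F+\mathcal Bv,\qquad X(0)=X_0,\quad\dot X(0)=X_1.\tag1$$
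The matrices are constant, $\mathcal M$ is symmetric positive definite, and $\mathcal F\in L^2$. As in [1], no sign or symmetry is required of $\mathcal C$ and $\mathcal K$. Set
$$\mathcal A=\begin{pmatrix}0&I\\-\mathcal M^{-1}\mathcal K&-\mathcal M^{-1}\mathcal C\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}0\\\mathcal M^{-1}\mathcal B\end{pmatrix},\qquad Sv=\int_0^Te^{(T-t)\mathcal A}\mathcal Dv(t)\,dt.$$
Then $(X(T),\dot X(T))=Sv-L$, where $-L$ is the final state without control. The data enter only through $L$, which can be any vector of $\mathbb R^{2N}$.

For $\Psi\in\mathbb R^{2N}$ let $g_\Psi(t)={}^t\mathcal D\,e^{(T-t)\,{}^t\!\mathcal A}\Psi$, so that $(Sv,\Psi)=\int_0^T(g_\Psi,v)$. **We assume throughout that the system is controllable**, that is, $g_\Psi\equiv0$ only for $\Psi=0$. By the Cayley–Hamilton theorem, all components of all the $g_\Psi$ solve one scalar linear differential equation of order $2N$ with constant coefficients. In particular they are analytic.

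## 3. The control problem

### 3.1. The optimal control strategy

We write $\|\cdot\|_s$ for the norm of $L^s(]0,T[)$. For $v$ of bounded variation, $Dv$ is the derivative of its extension by zero, a measure on $[0,T]$, and $TV(v)$ is the mass of $|Dv|$. Thus $\|v\|_\infty\le TV(v)$, and $TV(v)=|v(0)|+\|\dot v\|_1+|v(T)|$ when $v\in W^{1,1}$. For Lipschitz $\varphi$ one has $\int(\varphi,Dv)=-\int_0^T(\dot\varphi,v)$.

Fix $\gamma>0$ and set
$$j(v)=\frac\alpha2\|v\|_2^2+\frac\beta2\|\dot v\|_2^2+\gamma\,TV(v),\qquad J^\varepsilon(v)=\frac12|Sv-L|^2+\varepsilon j(v).$$
If $\beta>0$, the control space is $U=[H^1_0(]0,T[)]^p$ and $J^\varepsilon$ is the criterion of [1]. If $\beta=0$, we take $U=[BV(]0,T[)]^p$ and drop the middle term of $j$. We consider two settings.

- **(A)** $\alpha\ge0$ and $\beta>0$ are fixed. We set $d(L)=|L|$.
- **(B)** $\alpha>0$ is fixed and $0\le\beta\le1$. We set $d(L)=\min\{|L-Sv|:\ v\text{ constant}\}$.

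In (B), $d$ vanishes only on a subspace of $\mathbb R^{2N}$ of dimension at most $p$.

The positive constants $c,C$ depend on the matrices, on $T,\alpha,\gamma$, and on the bound $R$ appearing in each statement. They may depend on $\beta$ in (A), **but not in (B)**.

### 3.2. The mixed formulation, down to $\beta=0$

Let $u(\Psi)$ be the minimizer on $U$ of $j(v)-(Sv,\Psi)$. It exists by the direct method and is unique by strict convexity. Set $\Theta(x)=(1-\gamma/|x|)_+\,x$, a $1$-Lipschitz map of $\mathbb R^p$.

For $\beta>0$, system (2) below is the formulation of R. Glowinski [9] used in [1]. The Lipschitz bound for $\beta=0$ is a counterpart of an estimate of L. Giacomelli and M. Łasica [8].

**Theorem 3.1.** *In (A) or (B), a function $u\in U$ equals $u(\Psi)$ if and only if it is Lipschitz on $[0,T]$ and there are Lipschitz functions $\sigma,\lambda$ with*
$$\dot\sigma=\alpha u-g_\Psi,\qquad\sigma=\beta\dot u+\gamma\lambda,\qquad|\lambda|\le1,\qquad Du=\lambda|Du|.\tag2$$
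*For $|\Psi|\le R$ one has*
$$TV(u)+\|\sigma\|_\infty+\|\dot\sigma\|_\infty\le C,\qquad\min(t,T-t)\,|\dot u(t)|\le C.\tag3$$
*Moreover $\|\dot u\|_\infty\le C$ in (A), and also when $\beta=0$. In (B), $u(\Psi)$ converges in $L^2$, as $\beta\to0$, to its value for $\beta=0$.*

*Proof.* Write $g=g_\Psi$. If (2) holds, then $TV(v)\ge\int(\lambda,Dv)$, with equality for $v=u$. Hence
$$j(v)-j(u)\ge\alpha\int(u,v-u)+\int(\sigma,D(v-u))=\int(g,v-u),$$
and $u=u(\Psi)$.

Conversely, let $\beta>0$ and $u=u(\Psi)$. The subdifferential calculus for continuous convex functions gives $\lambda\in L^\infty$ and $\sigma\in H^1$ satisfying (2). The last three relations in (2) amount to
$$\beta\dot u=\Theta(\sigma),\qquad\lambda=\sigma/\max(\gamma,|\sigma|).\tag4$$
So $u\in C^1$, $\sigma\in C^2$, and $\lambda$ is Lipschitz. The inequality $j(u)\le\int(g,u)$ bounds $\|u\|_2$ and $TV(u)$, hence $\|\dot\sigma\|_\infty$. Since $\int\sigma=\gamma\int\lambda$, the function $\sigma$ is bounded too. In (A), (4) then bounds $\dot u$.

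In (B), set $y=(|\dot u|-\|\dot g\|_\infty/\alpha)_+$. Where $y>0$ we have $\beta|\dot u|=|\sigma|-\gamma$, and so
$$\beta\ddot y=\frac{d^2|\sigma|}{dt^2}\ge(\lambda,\ddot\sigma)=\alpha|\dot u|-(\lambda,\dot g)\ge\alpha y.$$
A continuous nonnegative function which is locally convex where it is positive is convex. Therefore $y$ is convex, and $\beta\ddot y\ge\alpha y$ holds in distributions on $]0,T[$. Convexity gives $\min(t,T-t)\,y(t)\le\int y\le TV(u)$, which completes (3).

Now let $\beta\to0$. Along a subsequence, $u_\beta\to u$ in $L^2$ and $\sigma_\beta\to\sigma$ uniformly, with $\dot\sigma=\alpha u-g$. For a test function $\varphi\ge0$ we have $\alpha\int y_\beta\varphi\le C\beta\|\ddot\varphi\|_\infty$. Hence $u$ is Lipschitz, with $|\dot u|\le\|\dot g\|_\infty/\alpha$. From $\int(|\sigma_\beta|-\gamma)_+=\beta\,TV(u_\beta)$ we get $|\sigma|\le\gamma$. Finally,
$$\int(\sigma,Du)=-\lim\int(\dot\sigma_\beta,u_\beta)=\lim\int(\sigma_\beta,\dot u_\beta)\ge\gamma\,TV(u).$$
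This forces $Du=\lambda|Du|$ with $\lambda=\sigma/\gamma$. So (2) holds for $\beta=0$, which also identifies the limit. ∎

### 3.3. Asymptotic analysis versus the marginal cost $\varepsilon$

#### 3.3.1. Notations

Set $\Lambda(\Psi)=Su(\Psi)$. This is the operator of [1], with the adjoint state parametrized at time $T$.

Given $\Psi_1,\Psi_2$, let $(u_i,\sigma_i,\lambda_i)$ be solutions of (2), and put $g_i=g_{\Psi_i}$ and $L_i=\Lambda(\Psi_i)$. The prefix $\delta$ denotes a difference, as in $\delta u=u_1-u_2$. We introduce
$$E=(\delta L,\delta\Psi),\qquad q(t)=\delta\sigma(t)-\alpha\int_0^t\delta u,\qquad\rho=\min(1,|\dot u_1|+|\dot u_2|).$$
Since $\dot q=-g_{\delta\Psi}$, the components of $q$ solve a fixed equation of order $2N+1$. Controllability and the equivalence of norms in finite dimension give
$$|\delta\Psi|+\|\dot q\|_\infty+\|\ddot q\|_\infty\le C\|q\|_\infty.\tag5$$

#### 3.3.2. Monotonicity and continuity of $\Lambda$

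From $E=\int(\delta g,\delta u)$ and (2),
$$E=\alpha\|\delta u\|_2^2+\beta\|\delta\dot u\|_2^2+\gamma\int\big(1-(\lambda_1,\lambda_2)\big)\big(|Du_1|+|Du_2|\big).\tag6$$
Hence $\|\delta u\|_2^2\le CE$, by Poincaré's inequality if $\alpha=0$. With $C_0$ independent of the $\Psi_i$, we obtain
$$|\delta L|^2\le C_0E,\qquad\text{and therefore}\qquad E\le C_0|\delta\Psi|^2.\tag7$$
We also have $1-(\lambda_1,\lambda_2)\ge\frac12|\delta\lambda|^2$ and $q=\gamma\,\delta\lambda+\beta\,\delta\dot u-\alpha\int_0^t\delta u$. So (6) gives
$$\int_0^T\rho\,|q|^2\le CE.\tag8$$

**Remark 1.** If $\|g_\Psi\|_1\le\gamma$, then $u=0$ and $\sigma=-\int_0^tg_\Psi$ solve (2). Thus $u(\cdot)$ and $\Lambda$ vanish near the origin. This contradicts [1, Theorems 3.4 and 3.5], whose proofs treat $u(\cdot)$ as homogeneous. It also contradicts the uniqueness for $L=0$ in [1, Theorem 3.6]. No result of [1] is used below.

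#### 3.3.3. Coerciveness of $\Lambda$

**Theorem 3.2.** *In (A) or (B), if $|\Psi_1|,|\Psi_2|\le R$, then*
$$E\ge c\,d(L_1)^{4N+1}\big(\|q\|_\infty^2+|\delta\Psi|^2\big).$$

*Proof.* Let $r=\int\rho$. We first check that $d(L_1)\le Cr$. In (A) this follows from $|L_1|\le C\|\dot u_1\|_1$ and $|\dot u_1|\le C\rho$. In (B), by (3),
$$d(L_1)\le C\|u_1-u_1(T/2)\|_1\le C\int_0^T\min(t,T-t)\,|\dot u_1|\le Cr.$$

We may assume $r>0$ and $q\ne0$. Apply Lemma A.1(b) to the largest component of $q$. The set $\{|q|\le\eta\|q\|_\infty\}$ has measure at most $C\eta^{1/(2N)}$, which is at most $r/2$ for $\eta=cr^{2N}$. As $\rho\le1$, the integral of $\rho$ over the complement is at least $r/2$. Hence $\int\rho|q|^2\ge cr^{4N+1}\|q\|_\infty^2$. We conclude by (8) and (5). ∎

#### 3.3.4. Stability in total variation

Set
$$h_i=\tfrac12|\sigma_i|^2,\qquad\mu_i=(\sigma_i,\dot u_i)\ge0,\qquad f_i=(\sigma_i,\dot g_i)-|\dot\sigma_i|^2.$$
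By (2), $h_i\in W^{2,\infty}$ and $\ddot h_i=\alpha\mu_i-f_i$. Taking differences gives a scalar equation, whatever $p$ is:
$$\alpha\,\delta\mu=\delta\ddot h+\delta f,\qquad\delta f=-(\sigma_1,\ddot q)+(\delta\sigma,\dot g_2)-(\dot\sigma_1+\dot\sigma_2,\ \dot q+\alpha\,\delta u).\tag9$$
Moreover $\dot u_i=\mu_i\,\sigma_i/\max(\gamma,|\sigma_i|)^2$. The factor of $\mu_i$ is a bounded Lipschitz function of $\sigma_i$, so
$$|\delta\dot u|\le C\big(|\delta\mu|+\mu_2|\delta\sigma|\big).\tag{10}$$

**Theorem 3.3.** *In (A) or (B), if $|\Psi_1|,|\Psi_2|\le R$ and $d(L_1)>0$, then*
$$TV(\delta u)+\sqrt\beta\,\|\delta\dot u\|_2+\|\delta\sigma\|_\infty+|\delta\Psi|\le C\,d(L_1)^{-4N-1}|\delta L|.$$

*Proof.* By (5), $E\le C|\delta L|\,\|q\|_\infty$. Theorem 3.2 then gives $\|q\|_\infty\le Cd(L_1)^{-4N-1}|\delta L|$. By (5) and (7), $\sqrt E\le C\|q\|_\infty$. Also $\|\delta\sigma\|_\infty\le\|q\|_\infty+C\sqrt E$. With (6), this bounds the last three terms, and the first one as well in (A).

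Consider (B) with $\beta>0$. By (4), $\mu_i=|\sigma_i|(|\sigma_i|-\gamma)_+/\beta$ is a nondecreasing function of $h_i$. Thus $\delta\mu\,\operatorname{sign}(\delta h)=|\delta\mu|$. Multiply (9) by $\tanh(k\,\delta h)$, integrate by parts, drop the nonpositive term, and let $k\to\infty$. We find
$$\alpha\|\delta\mu\|_1\le|\delta\dot h(0)|+|\delta\dot h(T)|+\|\delta f\|_1.$$
At $0$ and $T$ the controls vanish, so $\dot h_i=-(\sigma_i,g_i)$ there. By (3), (5) and (9), the right-hand side is at most $C\|q\|_\infty$. Since $\|\mu_2\|_1\le C$, (10) gives $TV(\delta u)\le C\|q\|_\infty$, which proves the estimate.

For $\beta=0$, keep $\Psi_1,\Psi_2$ fixed and let $\beta\to0$ in the bound $TV(\delta u)\le Cd(L_1)^{-4N-1}|\delta L|$. By Theorem 3.1 the $u_i$ converge in $L^2$, hence the $L_i$ converge. The lower semicontinuity of $TV$ ends the proof. ∎

#### 3.3.5. Global solution of the limit model

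The next argument is the classical duality method [10].

**Theorem 3.4.** *In (A) or (B), for every $L$ and every $\varepsilon\ge0$, the equation*
$$\Lambda(\Phi^\varepsilon)+\varepsilon\Phi^\varepsilon=L\tag{11}$$
*has a solution, which is unique if $\varepsilon>0$ or $d(L)>0$. Every solution satisfies $|\Phi^\varepsilon|\le C(1+|L|)$. The control $u^\varepsilon=u(\Phi^\varepsilon)$ is the unique minimizer of $J^\varepsilon$ if $\varepsilon>0$. If $\varepsilon=0$, it is the unique minimizer of $j$ among exact controls.*

*Proof.* Let $W(\Psi)=\max_v[(Sv,\Psi)-j(v)]$. This function is convex, $W(0)=0$, and
$$0\le W(\Psi_1)-W(\Psi_2)-(\Lambda(\Psi_2),\delta\Psi)\le E.$$
By (7), $\nabla W=\Lambda$.

By controllability, $S$ has a linear right inverse $\Psi\mapsto v_\Psi\in[H^1_0]^p$. Testing with a small fixed multiple of $v_\Psi$ gives $W(\Psi)\ge c|\Psi|^2-C$. Therefore $W(\Psi)+\frac\varepsilon2|\Psi|^2-(L,\Psi)$ has minimizers, and these are the solutions of (11). Comparison with $\Psi=0$ gives the bound. Uniqueness follows from $E\ge0$ if $\varepsilon>0$, and from Theorem 3.2 if $\varepsilon=0$ and $d(L)>0$.

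For $v\in U$, the definition of $u(\Phi^\varepsilon)$ and the relation $Su^\varepsilon-L=-\varepsilon\Phi^\varepsilon$ give
$$j(v)\ge j(u^\varepsilon)+(\Phi^\varepsilon,Sv-Su^\varepsilon),\qquad\tfrac12|Sv-L|^2\ge\tfrac12|Su^\varepsilon-L|^2-\varepsilon(\Phi^\varepsilon,Sv-Su^\varepsilon).$$
Both minimality statements follow. The minimizers are unique because $j$ is strictly convex. ∎

We denote by $\sigma^\varepsilon$ a function $\sigma$ associated with $\Phi^\varepsilon$ by (2).

#### 3.3.6. The exact order of convergence of $u^\varepsilon$ to $u^0$

**Theorem 3.5.** *In (A) or (B), let $|L|\le R$, $d(L)>0$ and $0<\varepsilon\le1$. Then*
$$TV(u^\varepsilon-u^0)+\sqrt\beta\,\|\dot u^\varepsilon-\dot u^0\|_2+\|\sigma^\varepsilon-\sigma^0\|_\infty+|\Phi^\varepsilon-\Phi^0|\le\frac{C\,\varepsilon}{d(L)^{4N+1}},$$
*and $\|u^\varepsilon-u^0\|_1\ge c|L|\,\varepsilon$. In (A), the upper bound also holds for the $C^1([0,T])$ norm of $u^\varepsilon-u^0$.*

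*Proof.* Apply Theorem 3.3 to $\Psi_1=\Phi^0$ and $\Psi_2=\Phi^\varepsilon$, for which $\delta L=\varepsilon\Phi^\varepsilon$. The $C^1$ bound follows from (4). For the lower bound, $\varepsilon|\Phi^\varepsilon|=|Su^0-Su^\varepsilon|\le C\|u^\varepsilon-u^0\|_1$, while (7) and (11) give $|L|\le(C_0+1)|\Phi^\varepsilon|$. ∎

#### 3.3.7. The term of order one

In this subsection the constants may also depend on $L$. The map $\Theta$ is not differentiable on the sphere $|x|=\gamma$, so we first study how $\sigma^0$ meets this sphere. Set
$$m=2N+1\quad\text{if }p=1,\qquad m=(2N+1)(N+2)\quad\text{if }p\ge2.$$

**Lemma 3.6.** *Let $\beta>0$ and $L\ne0$. The set $\Sigma=\{t:|\sigma^0(t)|=\gamma\}$ is finite, and for all $\eta>0$,*
$$\operatorname{meas}\big\{t:\ \big||\sigma^0(t)|-\gamma\big|\le\eta\big\}\le C\eta^{1/m}.$$

*Proof.* Fix $t_0\in\Sigma$ and freeze the control at its value there:
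$$\tau(t)=\sigma^0(t_0)+\int_{t_0}^t\big(\alpha u^0(t_0)-g_{\Phi^0}\big),\qquad z=\sigma^0-\tau.$$
Then $z(t_0)=\dot z(t_0)=0$ and $|\ddot z|=\frac\alpha\beta|\Theta(\tau+z)|\le\frac\alpha\beta\big(|z|+(|\tau|-\gamma)_+\big)$. By Gronwall's lemma,
$$|z(t)|\le C|t-t_0|^2\max_{[t_0,t]}(|\tau|-\gamma)_+.$$
If $|\tau|\equiv\gamma$, then $z=0$, so $\dot u^0=0$, $u^0=0$ and $L=0$, which is excluded. Thus the analytic function $|\tau|^2-\gamma^2$ has a zero of finite order $k$ at $t_0$. Hence $z=O(|t-t_0|^{k+2})$ and
$$|\sigma^0(t)|^2-\gamma^2=a(t-t_0)^k+O(|t-t_0|^{k+1}),\qquad a\ne0.$$
So the points of $\Sigma$ are isolated, and it only remains to show that $k\le m$.

The components of $\tau$, and the constants, belong to the solution space $Y$ of an equation of order $2N+2$. If $p=1$, then $k$ is the order of the zero of $\tau-\tau(t_0)\in Y$, so $k\le2N+1$. In general, $|\tau|^2-\gamma^2$ lies in the span of the products of two elements of $Y$. This span is stable under differentiation and has dimension at most $(N+1)(2N+3)$. Lemma A.1(a) gives $k\le(N+1)(2N+3)-1=(2N+1)(N+2)$. ∎

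Still for $\beta>0$ and $L\ne0$, let $A(t)$ be the Jacobian matrix of $\Theta$ at $\sigma^0(t)$, for $t\notin\Sigma$. It is symmetric and bounded. It vanishes where $|\sigma^0|<\gamma$, and it is positive definite on the nonempty open set where $|\sigma^0|>\gamma$. Given $r\in L^1$ and $b\in\mathbb R^{2N}$, consider the linear system in $(w,z,\Psi)$:
$$\beta\dot w=Az+r,\qquad\dot z=\alpha w-g_\Psi,\qquad w(0)=w(T)=0,\qquad Sw=b.\tag{12}$$

**Theorem 3.7.** *Let $\alpha\ge0$, $\beta>0$ and $L\ne0$. Then (12) has a unique solution. Let $(u^1,\sigma^1,\Phi^1)$ be the solution for $r=0$ and $b=-\Phi^0$. Then $u^1\ne0$ and, for $1\le s<\infty$,*
$$\|u^\varepsilon-u^0-\varepsilon u^1\|_{W^{1,s}}=O\big(\varepsilon^{1+\frac1{ms}}\big),$$
$$\|\sigma^\varepsilon-\sigma^0-\varepsilon\sigma^1\|_\infty+|\Phi^\varepsilon-\Phi^0-\varepsilon\Phi^1|=O\big(\varepsilon^{1+\frac1m}\big).$$

*Proof.* Integrating from $t=0$ reduces (12) to a square linear system for $(z(0),\Psi)\in\mathbb R^{p+2N}$. If $r=0$ and $b=0$, then
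$$0=(Sw,\Psi)=\alpha\|w\|_2^2+\beta^{-1}\int(Az,z).$$
So $Az=0$, $w=0$, and $z$ vanishes on an interval. Then $g_\Psi$ vanishes on that interval, whence $\Psi=0$ and $z=0$. Therefore (12) is uniquely solvable, with
$$\|z\|_\infty+|\Psi|\le C(\|r\|_1+|b|).\tag{13}$$
Since $L\neq0$ we have $Su^1=-\Phi^0\ne0$.

The three remainders solve (12) with
$$r=\Theta(\sigma^\varepsilon)-\Theta(\sigma^0)-A(\sigma^\varepsilon-\sigma^0),\qquad b=-\varepsilon(\Phi^\varepsilon-\Phi^0).$$
By Theorem 3.5, $|b|\le C\varepsilon^2$ and $\|\sigma^\varepsilon-\sigma^0\|_\infty\le C_1\varepsilon$. Hence $|r|\le C\varepsilon$ almost everywhere. Where $\big||\sigma^0|-\gamma\big|>C_1\varepsilon$ we have $|r|\le C\varepsilon^2$, because $\Theta$ has bounded second derivatives on each side of the sphere. Lemma 3.6 gives $\|r\|_s\le C\varepsilon^{1+1/(ms)}$. We conclude by (13) and the first equation of (12). ∎

For $\beta=0$, the bound in total variation supplies the compactness needed for a sign argument in the spirit of [13].

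**Theorem 3.8.** *Let $\beta=0<\alpha$ and $d(L)>0$. There is $u^1\in BV$, $u^1\ne0$, such that $u^\varepsilon=u^0+\varepsilon u^1+o(\varepsilon)$ in $L^s$ for every $1\le s<\infty$.*

*Proof.* Put $\nu^\varepsilon=|Du^\varepsilon|/\gamma$. Then $Du^\varepsilon=\sigma^\varepsilon\nu^\varepsilon$, and $|\sigma^\varepsilon|\le\gamma$ with equality on $\operatorname{supp}\nu^\varepsilon$. Let $w_\varepsilon,z_\varepsilon,\Psi_\varepsilon,n_\varepsilon,k_\varepsilon$ be the difference quotients at $\varepsilon=0$ of $u^\varepsilon,\sigma^\varepsilon,\Phi^\varepsilon,\nu^\varepsilon,\frac12|\sigma^\varepsilon|^2$.

By Theorem 3.5 and (2), $w_\varepsilon$ is bounded in $BV$, $z_\varepsilon$ in $W^{1,\infty}$, $\Psi_\varepsilon$ in $\mathbb R^{2N}$, and $n_\varepsilon$ in the space of measures. Along subsequences they converge, respectively in $L^s$, uniformly, in $\mathbb R^{2N}$ and weakly-$*$. Also $k_\varepsilon\to k=(\sigma^0,z)$ uniformly. Every limit satisfies
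$$\dot z=\alpha w-g_\Psi,\qquad Dw=z\,\nu^0+\sigma^0n,\qquad Sw=-\Phi^0\ne0.$$

We have $k_\varepsilon\le0$ on $\Sigma=\{|\sigma^0|=\gamma\}$, and $k_\varepsilon\ge0$ on $\operatorname{supp}\nu^\varepsilon$. Therefore
$$\varepsilon\int k_\varepsilon\,dn_\varepsilon=\int|k_\varepsilon|\,d\nu^\varepsilon+\int|k_\varepsilon|\,d\nu^0.$$
It follows that $\int k\,dn\ge0$, that $k\le0$ on $\Sigma$, and that $k=0$ on $\operatorname{supp}\nu^0$. Moreover $n\ge0$ outside $\operatorname{supp}\nu^0$. By the uniform convergence of $\sigma^\varepsilon$, $n=0$ outside $\Sigma$.

Take two limits, indexed by $1$ and $2$. The sign properties give $\int k_1\,dn_2\le0$ and $\int k_2\,dn_1\le0$. Hence $\int\delta k\,d(\delta n)\ge0$, and
$$0=(S\,\delta w,\delta\Psi)=\alpha\|\delta w\|_2^2+\int|\delta z|^2d\nu^0+\int\delta k\,d(\delta n)$$
forces $\delta w=0$. So the whole family $w_\varepsilon$ converges. ∎

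#### 3.3.8. A rate for all data when $\beta=0$

The constant of Theorem 3.5 blows up as $d(L)\to0$. The next estimate does not involve $d$.

**Theorem 3.9.** *Let $\beta=0<\alpha$. If $|\Psi_1|,|\Psi_2|\le R$, then*
$$TV(\delta u)\le CE^{1/3}.\tag{14}$$
*Consequently,*
$$\sup_{|L|\le R}TV(u^\varepsilon-u^0)\le C\varepsilon^{1/3}.$$

*Proof.* For $\Psi_1=\Phi^0$ and $\Psi_2=\Phi^\varepsilon$ we have $E=\varepsilon(\Phi^\varepsilon,\Phi^0-\Phi^\varepsilon)\le C\varepsilon$. So only (14) needs a proof. By (6) we may assume $\eta=E^{1/3}>0$. Recall that $\|\dot u_i\|_\infty\le C$.

*Step 1: the uniform norm.* The function $\delta u$ is bounded and Lipschitz, so $\|\delta u\|_\infty^3\le C\|\delta u\|_2^2\le C\eta^3$. It remains to bound $\|\delta\dot u\|_1$.

*Step 2: the set where $q$ is large.* Since $|\delta\dot u|\le C\rho$, (8) gives
$$\int_{\{|q|\ge\eta\}}|\delta\dot u|\le C\eta^{-2}E=C\eta.$$
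The function $|q|^2-\eta^2$ lies in a fixed finite-dimensional space stable under differentiation. By Lemma A.1(a), the set $\{|q|<\eta\}$ consists of at most $C$ intervals. Let $I$ be one of them, and $\ell$ its length. On $I$ we have $|\delta\sigma|\le C\eta$. By (10), it suffices to prove that $\int_I|\delta\mu|\le C\eta$.

*Step 3: freezing the coefficient.* Lemma A.1(c) gives $|\dot q|\le C\eta/\ell$ and $|\ddot q|\le C\eta/\ell^2$ on $I$. Choose $t_I\in I$ and set $F=-(\sigma_1(t_I),\ddot q)$. As $|\sigma_1-\sigma_1(t_I)|\le C\ell$ on $I$, (9) becomes
$$\alpha\,\delta\mu=\delta\ddot h+F+e,\qquad\int_I|e|\le C\eta.\tag{15}$$
The term $F$ may be large, but it changes sign at most $C$ times, by Lemma A.1(a). Furthermore $\delta\mu=(\sigma_1,\delta\dot u)+(\delta\sigma,\dot u_2)$. An integration by parts and Step 1 give
$$\Big|\int_a^b\delta\mu\Big|\le C\eta\qquad\text{for all }a,b\in\bar I.\tag{16}$$

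*Step 4: the sign argument.* Let $I'\subset I$ be an open interval on which $F\ge0$. We estimate the negative part of $\delta\mu$ on $I'$. Recall that $h_i\le\gamma^2/2$, and that $\mu_i=0$ almost everywhere on $\{h_i<\gamma^2/2\}$.

- On $\{\delta h>0\}$ we have $\mu_2=0$, so $\delta\mu\ge0$.
- On $\{\delta h=0\}$ we have $\delta\ddot h=0$ almost everywhere, so $\alpha\,\delta\mu\ge-|e|$.
- On $\{\delta h<0\}$ we have $\delta\mu\le0$. Let $]a,b[$ be a component of this set with $a,b\in I'$. Then $\delta\dot h(a)\le0\le\delta\dot h(b)$, and (15) gives $\alpha\int_a^b\delta\mu\ge-\int_a^b|e|$. There are at most two other components in $I'$, and (16) applies to them.

Summing, $\int_{I'}(\delta\mu)_-\le C\eta$. By (16), $\int_{I'}|\delta\mu|\le C\eta$. If $F\le0$ on $I'$, the same argument applies to the positive part. At most $C$ such intervals cover $I$ up to a finite set, which ends the proof. ∎

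#### 3.3.9. The algorithm for computing $u^0$

The iteration proposed in [1] is $\Phi_{k+1}=\Phi_k-\kappa(\Lambda(\Phi_k)-L)$. Let $0<\kappa<2/C_0$, and let $E_k$ be the value of $E$ for the pair $(\Phi^0,\Phi_k)$. By (7),
$$|\Phi_{k+1}-\Phi^0|^2\le|\Phi_k-\Phi^0|^2-\kappa(2-\kappa C_0)E_k.$$
So the iterates stay bounded. If $d(L)>0$, Theorems 3.2 and 3.3 show that $\Phi_k\to\Phi^0$ and $TV(u(\Phi_k)-u^0)\to0$ geometrically, from any starting point. In (B) the ratio is independent of $\beta$.

## 4. A free mass: the condition $d(L)>0$ cannot be dropped

Take $\ddot X=v$, $T=1$, $\alpha=1$, $\beta=0$, $\gamma=1/16$ and $L=(1/2,1)$. The constant control $1$ is exact, so $d(L)=0$.

Write $x=1-t$. For small $\theta\ge0$ and $b$ close to $1$, set
$$a=\frac1{4(1-\theta)^2},\qquad\Psi=(a,\,b-a\theta),\qquad g_\Psi=b+a(x-\theta),\qquad u=b-a(\theta-x)_+.$$
The solution of $\dot\sigma=u-g_\Psi$, $\sigma(0)=\gamma$, decreases to $-\gamma$ at $t=1-\theta$ and then stays there. So (2) holds and $u=u(\Psi)$. Equation (11) reads
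$$\frac b2+\varepsilon a=\frac12+\frac{a\theta^3}6,\qquad b+\varepsilon(b-a\theta)=1+\frac{a\theta^2}2.$$
For $\theta=0$ it is solved by $(b,\varepsilon)=(1,0)$, so $u^0=1$. The Jacobian determinant in $(b,\varepsilon)$ is $1/4$ there. The implicit function theorem gives $b=1+O(\theta^2)$ and $\varepsilon=\theta^2/4+O(\theta^3)$. Therefore
$$TV(u^\varepsilon-u^0)\sim2a\theta\sim\sqrt\varepsilon.$$

## 5. A cyclic chain: the remainder is optimal

**Theorem 5.1.** *For every $N\ge1$ there are a controllable system (1) with $p=1$, positive numbers $T,\alpha,\beta,\gamma$, and $L\ne0$ such that, for $1\le s<\infty$ and all small $\varepsilon$,*
$$\|\dot u^\varepsilon-\dot u^0-\varepsilon\dot u^1\|_s\ge c\,\varepsilon^{1+\frac1{(2N+1)s}}.$$

*Proof. Step 1: a contact of maximal order.* Consider $\ddot X=\mathcal PX+e_1v$, where $\mathcal P$ is the cyclic shift of $\mathbb R^N$, and take $\alpha=\beta=\gamma=1$. The vectors $\mathcal A^k\mathcal D$, $0\le k<2N$, run through the canonical basis, and $\mathcal A^{2N}=I$. So the system is controllable, and the $g_\Psi$ are all the solutions of $g^{(2N)}=g$. One of them is
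$$G(t)=\sum_{k\ge0}\frac{t^{2Nk}}{(2Nk)!}.$$

Solve $\dot u=\Theta(\sigma)$, $\dot\sigma=u-G$ on $\mathbb R$, with $u(0)=\sigma(0)=1$. For $t>0$ we have $u=1$ and $\sigma=1-\int_0^t(G-1)$, until the time $t_1$ at which $\sigma=-1$.

After $t_1$, the pair $(\xi,\zeta)=(1-u,-1-\sigma)$ solves $\xi'=\zeta$, $\zeta'=\xi+G-1$ with zero initial values. The same holds for $(1-u,\sigma-1)$ on $t<0$, in reversed time. In both cases $\xi$ and $\zeta$ are positive and increasing, and $\xi\to\infty$. So $u$ vanishes at some $t_-<0$ and at some $t_+>t_1$.

Take $[t_-,t_+]$ as time interval and $L=Su$. By Theorems 3.1 and 3.4, $u^0=u$, $\sigma^0=\sigma$ and $g_{\Phi^0}=G$. Also $L\ne0$, since $u\ne0$. As in Lemma 3.6,
$$\sigma^0(t)-1\sim-\frac{t^{2N+1}}{(2N+1)!}\qquad(t\to0).\tag{17}$$
The components of $\Phi^0$ are the numbers $\pm G^{(k)}(t_+)$, so none of them is zero.

*Step 2: the contact can be moved.* For $r=0$, the solution of (12) satisfies $z(0)=(y,b)$ for some fixed $y\in\mathbb R^{2N}$. We claim that $y\ne0$.

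Here $A=0$ on $]0,t_1[$ and $A=1$ elsewhere. The problem $\dot w=Az$, $\dot z=w-G$, $w(t_\pm)=0$ has a solution, because the homogeneous problem gives $\int(w^2+Az^2)=0$ and so has only the zero solution. The triple $(w,z,\Phi^0)$ solves (12) with $b=Sw$.

Suppose that $z(0)=0$. On $[t_-,0]$, the pair $(\xi,\zeta)=(w-u,z-\sigma+1)$ solves $\dot\xi=\zeta$, $\dot\zeta=\xi$ with $\xi(t_-)=\zeta(0)=0$, so it vanishes. It remains zero on $[0,t_1]$. On $[t_1,t_+]$, the pair $(w-u,z-\sigma-1)$ solves the same system, starting from $(0,-2)$. Hence $w(t_+)=-2\sinh(t_+-t_1)\ne0$, a contradiction. So $y\ne0$.

*Step 3: choice of units.* Replace $X_i(t)$ by $a_iX_i(\omega t)$ and $v(t)$ by $v(\omega t)$, with $a_i,\omega>0$. Take $(\alpha,\beta,\gamma)=(\omega,1/\omega,1)$. This gives a controllable system of the form (1), and leaves $j$ unchanged. The final state is multiplied by $H=\operatorname{diag}(a_1,\dots,a_N,\omega a_1,\dots,\omega a_N)$.

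Written in the old variables, the new problem has the same $u^0$ and $\sigma^0$. Its term of order one solves (12) with $r=0$ and $b=-H^{-2}\Phi^0$. Thus
$$\sigma^1(0)=-\sum_{i=1}^Na_i^{-2}\big(y_i\Phi^0_i+\omega^{-2}y_{N+i}\Phi^0_{N+i}\big).$$
By Steps 1 and 2, this is a nonzero polynomial in the $a_i^{-2}$ and $\omega^{-2}$. We choose the units so that $\sigma^1(0)\ne0$, and continue in the old variables.

*Step 4: the lower bound.* Put $x=\sigma^0-1$. By (4) and Theorem 3.7, uniformly near $t=0$,
$$\dot u^\varepsilon-\dot u^0-\varepsilon\dot u^1=(x+\varepsilon\sigma^1)_+-x_+-\varepsilon\sigma^1\mathbf 1_{\{x>0\}}+o(\varepsilon).$$
Where $x\sigma^1<0$ and $|x|\le\varepsilon|\sigma^1|/2$, this is at least $\varepsilon|\sigma^1|/2-o(\varepsilon)$. By (17), $x$ changes sign at $0$, and these two conditions hold on an interval of length $c\,\varepsilon^{1/(2N+1)}$ with an endpoint at $0$. ∎

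In particular, the expansion assumed in [1] cannot in general be continued by a term $\varepsilon^2u^2$, even in the total variation norm.

## 6. A chain of integrators: the exponent $1/3$ is optimal

**Theorem 6.1.** *Consider the system $\ddot x_1=x_2$, $\ddot x_2=v$, with $T=1$, $\alpha=1$, $\beta=0$ and $\gamma=2$. There are $R,c>0$ such that, for all small $\varepsilon$,*
$$\sup_{|L|\le R}\|u^\varepsilon-u^0\|_\infty\ge c\,\varepsilon^{1/3}.$$

*Proof.* The $g_\Psi$ are all the polynomials of degree at most three. For small $\theta>0$, take $(a_1,\theta_1)=(1,2\theta)$ and $(a_2,\theta_2)=(4,\theta)$. Set
$$g_i=1+a_i(t-\theta_i)+b_i(t-\theta_i)^3,\qquad u_i=\min(1,g_i),$$
where $b_i$ is fixed by $\int_{\theta_i}^1(g_i-1)=4$. The $b_i$ are positive and bounded, so each $g_i$ is increasing.

The function $\sigma_i=2+\int_0^t(u_i-g_i)$ equals $2$ on $[0,\theta_i]$ and then decreases to $-2$ at $t=1$. Hence (2) holds. By Theorem 3.4, $u_i$ is the cheapest exact control for $L_i=Su_i$, and these data are bounded as $\theta\to0$.

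Both functions $1-u_i$ are nonnegative, are supported in $[0,2\theta]$, and have integral $2\theta^2+O(\theta^4)$. Therefore
$$|L_1-L_2|\le C\theta^3,\qquad\text{whereas}\qquad u_1(0)-u_2(0)=2\theta+O(\theta^3)\ge\theta.$$

Let $\Phi_i^\varepsilon$ and $u_i^\varepsilon$ solve the penalized problem with datum $L_i$. By (11), the value of $E$ for the pair $(\Phi_1^\varepsilon,\Phi_2^\varepsilon)$ is
$$(L_1-L_2,\delta\Phi^\varepsilon)-\varepsilon|\delta\Phi^\varepsilon|^2\le\frac{|L_1-L_2|^2}{4\varepsilon}.$$
Choose $\theta=(\varepsilon/K)^{1/3}$. Then (14) gives $\|u_1^\varepsilon-u_2^\varepsilon\|_\infty\le CK^{-1/3}\theta$, which is at most $\theta/2$ for a large fixed $K$. So $\|u_i^\varepsilon-u_i\|_\infty\ge\theta/4$ for at least one $i$. ∎

## 7. Conclusions

For $\beta>0$ and $L\ne0$, the nondifferentiable term does not slow down the penalty method, whose error is exactly of order $\varepsilon$. Its effect appears in the remainder, through the times at which the stress $\sigma^0$ reaches the threshold $\gamma$.

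When $\alpha>0$, the $H^1$ term of the cost is not needed. The order $\varepsilon$ persists in the total variation norm if no constant control is exact. For $\beta=0$, the best order valid for all systems and uniform over bounded data is $\varepsilon^{1/3}$.

We do not claim that the power $4N+1$ of $d(L)$ is optimal, nor that $m$ is optimal for $p\ge2$.

## Appendix. Solutions of equations with constant coefficients

The following facts are classical, and a proof is included for completeness.

**Lemma A.1.** *Let $Y$ be a space of smooth real functions on $\mathbb R$, of dimension $k\ge2$ and stable under differentiation. There is $C=C(Y,T)$ such that every nonzero $y\in Y$ has the following properties.*

*(a) It has at most $C$ zeros in $[0,T]$, each of order at most $k-1$.*

*(b) For $\eta>0$, the set $\{t\in[0,T]:|y(t)|\le\eta\|y\|_\infty\}$ has measure at most $C\eta^{1/(k-1)}$.*

*(c) On an interval $I\subset[0,T]$ of length $\ell$, one has $\ell\sup_I|\dot y|+\ell^2\sup_I|\ddot y|\le C\sup_I|y|$.*

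*Proof.* By the Cayley–Hamilton theorem, $Y$ is the solution space of an equation $y^{(k)}+a_1y^{(k-1)}+\dots+a_ky=0$. Normalize $\|y\|_\infty=1$. Uniqueness for the Cauchy problem and compactness give $\max_{i<k}|y^{(i)}(t)|\ge2c$ on $[0,T]$. The derivatives up to order $k$ are uniformly bounded. Hence $[0,T]$ splits into a fixed number of closed intervals, on each of which $|y^{(i)}|\ge c$ for some $i<k$. Rolle's theorem gives (a).

For (b) we may assume $\eta<\min(c,1)$, so that the intervals with $i=0$ do not meet the set. Suppose the set has measure $\mu>0$ in an interval with $i\ge1$. It then contains $i+1$ points at mutual distances at least $\mu/i$. The divided difference of $y$ at these points gives $c\le C\eta\mu^{-i}$, whence $\mu\le C\eta^{1/(k-1)}$.

For (c), rescale $I$ to $[0,1]$. The coefficients of the equation become $\ell^ia_i$. Let $\ell$ range over $[0,T]$ and the Cauchy data over the unit sphere. On this compact set of parameters, the supremum of $|y|$ on $[0,1]$ is continuous and positive, and the $C^2$ norm of $y$ is bounded. This gives (c). ∎
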